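\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb}
\usepackage{mathrsfs}
\usepackage{hyperref}

\newcommand{\deftext}[1]{\textbf{#1}}
\newcommand{\cat}[1]{\mathscr{#1}}
\newcommand{\PolyCirc}{\mathsf{PolyCirc}}
\newcommand{\PolyCircEq}{\mathsf{PolyCirc}^{=}}
\newcommand{\Set}{\mathsf{Set}}
\newcommand{\Jet}{\mathsf{Jet}}
\newcommand{\Sat}{\mathsf{Sat}}
\newcommand{\cmp}{\mathsf{cmp}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Differential Completeness of Polynomial Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Wilson and Zanasi proved that polynomial circuits with a comparator form a
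reverse derivative category expressing every function over a finite commutative
semiring. In this paper we determine when a circuit's derivatives, up to any
order, can be prescribed together with its values on a finite set of inputs.
Over an arbitrary commutative semiring $S$, their category admits a reverse
derivative with this property if and only if $1+d=1$ in $S$ for some positive
integer $d$, or $S$ satisfies no law $x^i=x^j$ with $i<j$. When $S$ is finite and
the condition fails, no finite set of further gates can help. For every finite
$S$, and a suitable reverse derivative, we also give finitely many equations
which are sound and complete for equality of values and all derivatives.
Finally, we apply the results to modular and saturating arithmetic.
\end{abstract}

\section{Introduction}
\label{section:introduction}
Reverse derivative categories (RDCs)~\cite{rdc} axiomatise the backward pass of
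gradient-based learning, and their morphisms serve as machine learning
models~\cite{cfgbl}. Wilson and Zanasi~\cite{wz,wz-journal} constructed one such
category, $\PolyCircEq_S$, for each commutative semiring $S$. Its morphisms are
circuits built from constants, addition, multiplication and a comparator, which
is differentiated by the straight-through estimator of~\cite{bengio}. Their main
result is \emph{functional completeness}: when $S$ is finite, every function
$S^m\to S^n$ is computed by a circuit.

However, the function computed by a circuit does not determine its derivatives.
Over $\Z_2$ the circuits $x$ and $x^2$ agree on every input, yet the first passes
every gradient and the second passes none. We therefore study
\emph{completeness at order $k$}: the values of a circuit and all its partial
derivatives of order at most $k$ can be prescribed independently on any finite
set of inputs. For finite $S$, functional completeness is the case $k=0$. We call
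a category \emph{differentially complete} when it is complete at every order.

Our main contribution is a classification of the commutative semirings over which
$\PolyCircEq_S$ can be made differentially complete. The straight-through
estimator turns out to reach order $k$ exactly when $k!$ is invertible in $S$.
Keeping the same generators and equations, and changing only the derivative of
the comparator, we reach every order whenever $1+d=1$ for some positive integer
$d$, or $S$ satisfies no law $x^i=x^j$ with $i<j$. In all other cases no reverse
differential combinator succeeds, and for finite $S$ this remains so after adding
any finite set of gates.

We then ask when two circuits have the same values and the same derivatives of
all orders. For each finite $S$ we answer with a finite set of equations. When
$1+d=1$, the outcome is a finite presentation of the category of \emph{all}
finitely supported tables of derivatives, a differential counterpart of Lafont's
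presentation of boolean functions~\cite{lafont}.

Prescribing derivatives is classical over fields of characteristic zero, where it
is Hermite interpolation; Plotkin~\cite{plotkin} uses it to axiomatise partial
differentiation over the reals. Over finite rings, polynomial functions have been
studied together with their first derivatives in~\cite{dual}. Our tables of
derivatives are Hurwitz series~\cite{keigher}, composed as in the Fa\`a di Bruno
construction~\cite{faa,gl}, and Ikonicoff and Lemay~\cite{il} showed that divided
power polynomials without constant term carry a forward differential structure.
These last constructions supply our semantics. The question addressed here is how
much of that semantics finitely many gates and equations can capture.

\paragraph{Synopsis} Section~\ref{section:circuits} fixes notation and defines
differential completeness, and Section~\ref{section:jets} shows how to choose and
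compute derivatives of the comparator. The classification is stated in
Section~\ref{section:completeness}, where we prove its positive half; the
negative half is in Section~\ref{section:obstruction}.
Section~\ref{section:presentation} gives the equations, and
Section~\ref{section:cases} examines particular semirings.

\section{Circuits and Reverse Derivatives}
\label{section:circuits}
Throughout, $S$ is a commutative semiring with $0\neq1$. A natural number used as
an element of $S$ means the corresponding sum of ones. We write $[a=b]$ for $1$
if $a=b$ and $0$ otherwise, and $\one_i$ for the $i$th unit vector. For
$\alpha\in\N^m$ we put $|\alpha|=\sum_i\alpha_i$ and $\alpha!=\prod_i\alpha_i!$.

All our categories are cartesian, with the natural numbers as objects and product
given by addition. A string diagram $m\to n$ is thus an $n$-tuple of terms in $m$
variables, and we use terms throughout. In $\Set_S$, the morphisms $m\to n$ are
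all functions $S^m\to S^n$.

\begin{definition}[\cite{wz}]
The category $\PolyCirc_S$ is presented by $+$, $\cdot$ and a constant for each
$s\in S$, subject to the commutative semiring laws and the addition and
multiplication tables of $S$. The category $\PolyCircEq_S$ has a further
generator $\cmp:2\to1$, with equations $\cmp(s,t)=[s=t]$ for constants $s,t\in S$.
\end{definition}

Reading $\cmp$ as the equality test gives an evaluation functor
$\F:\PolyCircEq_S\to\Set_S$. More generally, a \deftext{circuit category} over
$S$ is obtained from $\PolyCirc_S$ by adding equations and generators $r\to1$,
called \deftext{gates}, and comes with a cartesian functor $\F$ to $\Set_S$
extending the evaluation of polynomials. It is cartesian left-additive by means
of $+$ and $0$. In this setting the definition of RDC reads as follows.

\begin{definition}[\cite{rdc,wz}]
\label{definition:rdc}
A \deftext{reverse differential combinator} sends each $f:m\to n$ to a morphism
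$\R[f]:m+n\to m$. Writing $\D[f](x,v)$ for the last $n$ components of
$\R[\R[f]]((x,0),v)$, the axioms are:
\begin{enumerate}
\item $\R$ preserves sums and zero; for an identity or projection $\pi$,
$\R[\pi](x,z)$ has $z$ in the projected coordinates and $0$ elsewhere; and
\begin{align*}
\R[\langle f,g\rangle](x,(z,z'))&=\R[f](x,z)+\R[g](x,z'),\\
\R[g\circ f](x,z)&=\R[f](x,\R[g](f(x),z));
\end{align*}
\item $\R[f](x,z)$ is additive in $z$, that is, it preserves $+$ and $0$;
\item $\D[\R[f]]((x,z),(0,w))=\R[f](x,w)$;
\item $\D[\D[f]]((x,u),(v,w))$ is symmetric in $u$ and $v$.
\end{enumerate}
\end{definition}

The operator $\D$ makes any RDC a cartesian differential category~\cite{rdc}; in
particular $\D[g\circ f](x,v)=\D[g](f(x),\D[f](x,v))$. We define partial
derivatives by $\partial_if(x):=\D[f](x,\one_i)$. They commute, and we write
$\partial^\alpha=\prod_i\partial_i^{\alpha_i}$.

We shall also use the higher derivatives, given by $g^{(0)}=g$ and
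\[
g^{(l+1)}(x;w_1,\dots,w_l,w)=\D[g^{(l)}]((x,w_1,\dots,w_l),(w,0,\dots,0)).
\]
In any cartesian differential category, $g^{(l)}$ is symmetric in the $w_j$ and
additive in each of them, and Fa\`a di Bruno's formula holds
(see \cite{faa} and \cite[Section 3]{gl}):
\begin{equation}
\label{equation:faa}
\partial_{i_1}\cdots\partial_{i_n}\big(g(v)\big)
=\sum_{\{B_1,\dots,B_l\}}g^{(l)}(v;\partial_{B_1}v,\dots,\partial_{B_l}v).
\end{equation}
Here the sum ranges over the partitions of $\{1,\dots,n\}$ into nonempty blocks,
and $\partial_B=\prod_{j\in B}\partial_{i_j}$. We can now state the property we
are after.

\begin{definition}
A circuit category with a reverse differential combinator is \deftext{complete at
order $k$} if, for every $m$, every finite $A\subseteq S^m$ and every table of
elements $T(a,\alpha)\in S$, there is a circuit $f:m\to1$ with
\begin{equation}
\label{equation:table}
\F(\partial^\alpha f)(a)=T(a,\alpha)\qquad\text{for all }a\in A,\ |\alpha|\le k.
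\end{equation}
It is \deftext{differentially complete} if it is complete at every order $k\in\N$.
\end{definition}

Circuits with several outputs are obtained by tupling. When $S$ is finite one may
take $A=S^m$, so that order $0$ is functional completeness.

\section{Gradient Rules and Jets}
\label{section:jets}
Our constructions use several reverse differential combinators on one category.
The following lemma, which abstracts the verification for polynomials
in~\cite{rdc}, lets us specify them by partial derivatives.

\begin{lemma}
\label{lemma:partials}
Let $\PolyCirc_S\to\cat{C}$ be an identity-on-objects cartesian functor. Suppose
each $\cat{C}(m,1)$ carries commuting operators $\partial_1,\dots,\partial_m$
which act as usual on polynomials and satisfy the chain rule
$\partial_i(g(f))=\sum_j(\partial_jg)(f)\cdot\partial_if_j$. Then $\cat{C}$ is an
RDC with
\[
\R[f](x,z)_i=\sum_jz_j\,\partial_if_j(x),\qquad
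\D[f](x,v)_j=\sum_iv_i\,\partial_if_j(x).
\]
\end{lemma}

\begin{proof}
The chain rule for $+$ and $\cdot$ says that each $\partial_i$ is a derivation.
Define $\R$ by the first formula. Axioms 1 and 2 follow from the chain rule and
distributivity. Differentiating the first formula with respect to $z$ gives both
the second formula and axiom 3. Finally,
$\D[\D[f]]((x,u),(v,w))=\sum_{i,l}u_iv_l\,\partial_l\partial_if+\sum_iw_i\,\partial_if$,
which is symmetric in $u$ and $v$. \qed
\end{proof}

Given two terms $t_1(x,y)$ and $t_2(x,y)$ of $\PolyCircEq_S$, define $\partial_i$
on terms by the usual rules for variables, constants, sums and products, and by
\[
\partial_i\,\cmp(u,v):=t_1(u,v)\,\partial_iu+t_2(u,v)\,\partial_iv.
\]
This is a structural recursion even when $t_1$ and $t_2$ contain $\cmp$. We call
$(t_1,t_2)$ a \deftext{gradient rule} if $\partial_2t_1=\partial_1t_2$ in
$\PolyCircEq_S$. The next statement plays the role of the extension theorem
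of~\cite{wz}.

\begin{proposition}
Every gradient rule makes $\PolyCircEq_S$ an RDC.
\end{proposition}

\begin{proof}
The chain rule holds for terms, modulo the semiring laws, by induction on the
outer term. Relate two terms when they, and their respective partial derivatives,
are equal in $\PolyCircEq_S$. This is a congruence. It contains all instances of
the semiring laws, by the chain rule, and also the other defining equations,
since these relate closed terms. So $\partial_i$ is well-defined on morphisms.
For a generator $g$ we have
\[
\partial_l\partial_i(g(u))=\sum_{j,j'}(\partial_{j'}\partial_jg)(u)\,
\partial_lu_{j'}\,\partial_iu_j+\sum_j(\partial_jg)(u)\,\partial_l\partial_iu_j .
\]
The operators commute on generators, hence on all terms by induction, and
Lemma~\ref{lemma:partials} applies. \qed
\end{proof}

\begin{example}
\label{example:rules}
The \deftext{straight-through} rule $(1,1)$ gives the combinator of~\cite{wz}.
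Another example is any pair $(t,0)$ in which every occurrence of $y$ in $t$ lies
inside the second argument of some comparator, since then $\partial_2t=0$ by
induction on $t$. We call such rules \deftext{one-sided}. Under a one-sided rule,
the indicators
\begin{equation}
\label{equation:indicators}
e_s(x):=\cmp(s,x),\qquad \bar e_s(x):=\cmp(0,e_s(x))
\end{equation}
of $x=s$ and $x\ne s$ have derivative zero.
\end{example}

To compute with all derivatives at once we use Hurwitz series~\cite{keigher}.
These are formal sums $u=\sum_{\alpha\in\N^m}c_\alpha X^{[\alpha]}$ with
$c_\alpha\in S$; we write $u^+$ for $u$ with its constant term deleted. Over $\Q$,
read $X^{[\alpha]}$ as $X^\alpha/\alpha!$ and consider sum, product, $\partial_i$,
and substitution of series without constant term. By the formulas of Leibniz and
Fa\`a di Bruno, each coefficient of the result is a polynomial \emph{with natural
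coefficients} in the coefficients of the arguments. The same polynomials define
the operations over $S$. An identity between these operations which is valid over
$\Q$ is an identity between such polynomials, and is therefore valid over $S$.

For instance $X^\alpha=\alpha!\,X^{[\alpha]}$. Since $\partial_i$ merely shifts
coefficients, a series is determined by its constant term and its partial
derivatives. We write $u\equiv_kv$ when $u$ and $v$ agree in degrees at most $k$,
with $\equiv_\infty$ meaning equality. Sum, product and substitution respect
$\equiv_k$.

Now fix a gradient rule. The \deftext{germ} of $f:m\to1$ at $a\in S^m$ is
\[
\J_af:=\sum_\alpha\F(\partial^\alpha f)(a)\,X^{[\alpha]}.
\]
The map $\J_a$ preserves constants, sums, products and partial derivatives, and
sends $x_i$ to $a_i+X_i$. By~\eqref{equation:faa},
\begin{equation}
\label{equation:composite}
\J_a\big(g(f_1,\dots,f_r)\big)=(\J_bg)\big((\J_af_1)^+,\dots,(\J_af_r)^+\big),
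\end{equation}
where $b$ is the tuple of constant terms of the $\J_af_j$.

\begin{definition}
A \deftext{jet} $m\to1$ assigns a finitely supported Hurwitz series in $m$
variables to each $a\in S^m$. The category $\Jet_S$ has $n$-tuples of jets as
morphisms $m\to n$, with composition as in~\eqref{equation:composite}.
\end{definition}

The category laws and the chain rule are identities of series, so $\Jet_S$ is an
RDC by Lemma~\ref{lemma:partials}. If the germs of $\cmp$ are finitely supported,
we obtain a cartesian functor $\J:\PolyCircEq_S\to\Jet_S$ commuting with $\R$.

\section{Differential Completeness}
\label{section:completeness}
The proof of functional completeness in~\cite{wz} writes a function table as a
sum of indicators. We use the same idea, but our indicators must contribute
nothing to the derivatives, and we also need a local coordinate at each input.

\begin{lemma}
\label{lemma:gluing}
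Fix a gradient rule, $k\in\N\cup\{\infty\}$ and $c_0,c_1,\ldots\in S$. Suppose
there are unary circuits $e_s$, $\ell_s$ and $g_n$ such that, for all $a,s\in S$
and natural $n\le k$,
\[
\J_ae_s\equiv_k[a=s],\qquad \J_s\ell_s\equiv_kX,\qquad \J_0g_n\equiv_kc_nX^{[n]}.
\]
Then for every finite $A\subseteq S^m$ and finitely supported table $T$ there is a
circuit $f$ with
$\J_af\equiv_k\sum_{|\alpha|\le k}T(a,\alpha)\,c_{\alpha_1}\cdots c_{\alpha_m}X^{[\alpha]}$
for all $a\in A$.
\end{lemma}

\begin{proof}
Take
$f=\sum_{b\in A}\sum_{|\alpha|\le k}T(b,\alpha)\prod_ie_{b_i}(x_i)\,g_{\alpha_i}(\ell_{b_i}(x_i))$.
At $a$, the summands with $b\ne a$ have germ $\equiv_k0$. The others are computed
by~\eqref{equation:composite}. \qed
\end{proof}

We first determine the exact reach of the combinator of~\cite{wz}.

\begin{theorem}
\label{theorem:straight}
Under the straight-through rule, a table $T$ is realised as
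in~\eqref{equation:table} if and only if every $T(a,\alpha)$ lies in $\alpha!\,S$.
Thus the rule is complete at order $k$ if and only if $k!$ is invertible in $S$.
In particular it is always complete at order $1$.
\end{theorem}

\begin{proof}
The finite sums $\sum s_\alpha X^\alpha=\sum\alpha!\,s_\alpha X^{[\alpha]}$ form a
semiring closed under $u\mapsto u^+$. It contains the germs of variables and
constants, and $\J_a\cmp(u,v)$ is a constant plus $(\J_au)^++(\J_av)^+$. So it
contains every germ, which proves necessity.

For sufficiency, fix $s\in S$ and put
\[
\delta(x)=\cmp(x,0),\qquad u=\cmp(x,s),\qquad w=\delta(u^{k+1}).
\]
We have $\J_au=[a=s]+X$, and $\J_a\delta(v)=[\F v(a)=0]+(\J_av)^+$ for any $v$.
If $a\ne s$ then $\J_a(u^{k+1})\equiv_k0$, so $\J_aw\equiv_k1$. If $a=s$ then
$\J_aw$ has no constant term, so $\J_a(w^{k+1})\equiv_k0$. In both cases
$\J_a\delta(w^{k+1})\equiv_k[a=s]$. Moreover $\J_s\delta(u)=X$. Now apply
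Lemma~\ref{lemma:gluing} with $e_s=\delta(w^{k+1})$, $\ell_s=\delta(u)$,
$g_n=x^n$ and $c_n=n!$.

The second claim follows because $\alpha!$ divides $k!$ whenever $|\alpha|\le k$,
with equality for $m=1$ and $\alpha=k$. \qed
\end{proof}

Whether another combinator can remove the factorials depends on two properties of
the semiring.

\begin{definition}
We call $S$ \deftext{recurrent} if $1+d=1$ in $S$ for some integer $d\ge1$. We
call $S$ \deftext{bounded} if there are $1\le i<j$ such that $x^i=x^j$ for all
$x\in S$, and \deftext{unbounded} otherwise.
\end{definition}

Finite rings and additively idempotent semirings are recurrent. Every finite
semiring is bounded. We can now state our main result.

\begin{theorem}
\label{theorem:main}
The category $\PolyCircEq_S$ admits a reverse differential combinator for which
it is differentially complete if and only if $S$ is recurrent or unbounded. When
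such a combinator exists, it can be given by a one-sided gradient rule.
\end{theorem}

Sufficiency is Propositions~\ref{proposition:unbounded}
and~\ref{proposition:recurrent} below, and necessity is
Theorem~\ref{theorem:obstruction}. From now on, $e_s$ and $\bar e_s$ are as
in~\eqref{equation:indicators}. In the unbounded case, the idea is to let the
second argument of the comparator count how often the first has been
differentiated.

\begin{proposition}
\label{proposition:unbounded}
If $S$ is unbounded, $\PolyCircEq_S$ is differentially complete under the
one-sided rule with $t(x,y)=e_0(y)+\bar e_0(y)\cdot\cmp(x,y^2)$.
\end{proposition}

\begin{proof}
For $n\ge1$, differentiating $t$ a further $n-1$ times gives
\begin{equation}
\label{equation:squaring}
\partial_1^n\cmp(x,y)=[n=1]\,e_0(y)+\bar e_0(y)\cdot(\partial_1^{n-1}\cmp)(x,y^2).
\end{equation}
Hence $\cmp(x,0)$ has germ $[a=0]+X$ at $a$. We may therefore take
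$\ell_s=\cmp(x,0)$ for $s\ne0$, and $\ell_0=x$.

Fix $k$ and let $N=2^k+1$. Some $c\in S$ has pairwise distinct powers
$c,\dots,c^N$, since otherwise $S$ would satisfy $x^N=x^{N+N!}$. In particular
$c^{2^j}\ne0$ for $j\le k$, so iterating~\eqref{equation:squaring} gives
$\F(\partial_1^j\cmp)(a,c)=[a=c^{2^j}]$ for $j\le k$. Thus, for $n\le k$, the
circuit $g_n=\cmp(x+c^{2^n},c)$ satisfies $\J_0g_n\equiv_kX^{[n]}$, and
Lemma~\ref{lemma:gluing} applies. \qed
\end{proof}

Suppose next that $S$ is recurrent, and let $d\ge1$ be least with $1+d=1$. Two
\emph{positive} integers are then equal in $S$ exactly when they are congruent
modulo $d$. Let $P$ be the set of primes dividing $d$. These are distinct from
each other and from $1$ in $S$, and we also regard $P$ as a subset of $S$.

For $p\in P$, let $p^v$ be the largest power of $p$ dividing $d$, and choose a
positive integer $\iota_p$ congruent to $1$ modulo $p^v$ and to $0$ modulo
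$d/p^v$. When $P\ne\emptyset$, we have in $S$
\begin{equation}
\label{equation:idempotents}
\iota_p^2=\iota_p,\qquad \sum_{p\in P}\iota_p=1,\qquad
n\,\iota_p\iota_q=\iota_p\iota_q\quad(p\ne q,\ n\ge1).
\end{equation}
For $n\ge1$ prime to $p$, choose $n'\ge1$ with $nn'\equiv1\pmod{p^v}$ and write
$\iota_p/n$ for $\iota_pn'\in S$, so that $n\cdot(\iota_p/n)=\iota_p$. Define
\[
\ell_s(x):=\begin{cases}
\cmp(x+(d+1-p),\,0)&\text{if }s=p\in P,\\
x&\text{if }s=0\notin P,\\
\cmp(x,0)&\text{otherwise,}
\end{cases}
\]
and consider the one-sided rule with
\begin{equation}
\label{equation:rule}
t(x,y)=\prod_{p\in P}\bar e_p(x)
+\sum_{p\in P}\frac{\iota_p}{(p-1)!}\;e_p(x)\,\ell_p(x)^{p-1}.
\end{equation}

\begin{lemma}
\label{lemma:germs}
Under the rule~\eqref{equation:rule}, $\J_s\ell_s=X$ for all $s\in S$, and
\[
\J_{(a,b)}\cmp=[a=b]+\begin{cases}
X_1&\text{if }a\notin P,\\
\iota_pX_1^{[p]}&\text{if }a=p\in P.
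\end{cases}
\]
\end{lemma}

\begin{proof}
The germ of $\cmp$ is determined by its constant term and by the germs of its
partial derivatives $t$ and $0$. For $a\notin P$ the germ of $t$ is $1$, which
gives the first case. That case alone yields $\J_s\ell_s=X$ for every $s$, because
$p+(d+1-p)=1$ is neither $0$ nor in $P$. Consequently, for $a=p$ the germ of $t$
is $(\iota_p/(p-1)!)\,X_1^{p-1}=\iota_pX_1^{[p-1]}$, which gives the second case.
\qed
\end{proof}

It is classical that, once all primes other than $p$ are invertible, the $p$th
divided power generates the others~\cite{soublin,stacks}. We need a form of this
fact that uses no subtraction. Let $Z_0=X$, and let $Z_{j+1}$ be the result of
substituting $Z_j$ into $X^{[p]}$.

\begin{lemma}
\label{lemma:digits}
If $n=\sum_jn_jp^j$ with $0\le n_j<p$, then $\prod_jZ_j^{n_j}=N_{p,n}X^{[n]}$ for
a positive integer $N_{p,n}$ prime to $p$.
\end{lemma}

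\begin{proof}
It suffices to compute over $\N\subseteq\Q$, where
$Z_j=X^{p^j}/(p!)^{(p^j-1)/(p-1)}$. The natural number $N_{p,n}$ is thus
$n!/(p!)^\nu$ with $\nu=\sum_jn_j(p^j-1)/(p-1)$. By Legendre's formula, $\nu$ is
the exponent of $p$ in $n!$. \qed
\end{proof}

\begin{proposition}
\label{proposition:recurrent}
If $S$ is recurrent, $\PolyCircEq_S$ is differentially complete under the
rule~\eqref{equation:rule}. If $S$ is also finite, then
$\J:\PolyCircEq_S\to\Jet_S$ is full.
\end{proposition}

\begin{proof}
By Lemma~\ref{lemma:gluing} with $k=\infty$ and Lemma~\ref{lemma:germs}, it
suffices to find $g_n$ with $\J_0g_n=X^{[n]}$. If $P=\emptyset$ then $d=1$, so
$n!=1$ in $S$ and $g_n=x^n$ will do. Otherwise put
\[ \tau_p(x):=\cmp(x+p,1), \]
so that $\J_0\tau_p=\iota_pX^{[p]}$. As $\iota_p$ is idempotent, the $j$-fold
composite $\tau_p^j$ has germ $\iota_pZ_j$ at $0$ for $j\ge1$. With $n_j$ the
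digits of $n$ in base $p$, Lemma~\ref{lemma:digits} shows that
$(\iota_p/N_{p,n})\prod_j\tau_p^j(x)^{n_j}$ has germ $\iota_pX^{[n]}$ at $0$. Let
$g_n$ be the sum of these circuits over $p\in P$, and
use~\eqref{equation:idempotents}. \qed
\end{proof}

\section{The Limits of Finitely Many Gates}
\label{section:obstruction}
We turn to the converse. In this section $\cat{C}$ is a circuit category with an
\emph{arbitrary} reverse differential combinator. We do not assume that it comes
from a gradient rule, nor even that it obeys the Leibniz rule for multiplication.

Let $V$ be the set of elements of $S$ with an additive inverse. It is an ideal,
and if a sum lies in $V$ then so does each summand. Informally, nothing outside
$V$ can be cancelled. So a gate can help to isolate a derivative of prime order
only if it does something at that order which it did not do at a lower one.

\begin{definition}
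An integer $n\ge1$ is \deftext{critical} for $\cat{C}$ if there are a generator
$g:r\to1$, a point $b\in S^r$, an index $1\le i\le r$ and $s\in S$ such that the
sequence
\begin{equation}
\label{equation:sequence}
\sigma_j=\F g^{(j)}(b;s\one_i,\dots,s\one_i)\qquad(j\ge1)
\end{equation}
satisfies $\sigma_n\notin\{\sigma_1,\dots,\sigma_{n-1}\}$.
\end{definition}

For a unary circuit $u$, write $u\langle n\rangle=\F(\partial_1^nu)(0)$. The next
proof uses the rotation argument familiar from combinatorial proofs of Fermat's
little theorem.

\begin{lemma}
\label{lemma:rotation}
Let $p$ be a prime which is not critical, $u$ a unary circuit, and $\varphi:S\to S$
an additive map. If $\varphi(u\langle j\rangle)\in V$ for all $1\le j<p$, then
$\varphi(u\langle p\rangle)\in pS+V$.
\end{lemma}

\begin{proof}
We use induction on a term for $u$, for all $\varphi$ simultaneously. For the
variable or a constant, $u\langle p\rangle=0$. Let $u=g(v_1,\dots,v_r)$ with $g$ a
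generator, and put $b=\F v(0)$. Expanding~\eqref{equation:faa} by additivity gives
\begin{equation}
\label{equation:coloured}
\varphi(u\langle n\rangle)=\sum\varphi\Big(\F g^{(l)}\big(b;\
v_{c_1}\langle|B_1|\rangle\one_{c_1},\dots,v_{c_l}\langle|B_l|\rangle\one_{c_l}\big)\Big),
\end{equation}
summed over the partitions of $\{1,\dots,n\}$ whose blocks $B_1,\dots,B_l$ are
given colours $c_1,\dots,c_l\in\{1,\dots,r\}$. For $1\le n<p$ the sum lies in $V$,
and hence so does every summand.

For $n=p$, the cyclic group of order $p$ acts on coloured partitions by rotating
$\{1,\dots,p\}$. By symmetry of $g^{(l)}$ the summands are constant on orbits, so
each orbit of size $p$ contributes an element of $pS$. In a fixed partition the
blocks are permuted transitively, so they have the same size and the same colour
$i$. Since $p$ is prime, two cases remain.

If there is a single block, the summand is $\psi(v_i\langle p\rangle)$, where
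$\psi(s)=\varphi(\F g^{(1)}(b;s\one_i))$ is additive. For $1\le j<p$, the element
$\psi(v_i\langle j\rangle)$ is a summand of~\eqref{equation:coloured} with $n=j$,
so it lies in $V$. The induction hypothesis gives
$\psi(v_i\langle p\rangle)\in pS+V$.

If all blocks are singletons, the summand is $\varphi(\sigma_p)$, where $\sigma$
is the sequence~\eqref{equation:sequence} with $s=v_i\langle1\rangle$. As $p$ is
not critical, it equals $\varphi(\sigma_j)$ for some $1\le j<p$. This is a summand
of~\eqref{equation:coloured} with $n=j$, so it lies in $V$. \qed
\end{proof}

\begin{lemma}
\label{lemma:critical}
Let $S$ be bounded and not recurrent. If $\cat{C}$ is complete at order $k$, then
every prime $p\le k$ is critical.
\end{lemma}

\begin{proof}
Suppose $p\le k$ is not critical. Choose $u$ with $u\langle j\rangle=0$ for $j<p$
and $u\langle p\rangle=1$. Lemma~\ref{lemma:rotation}, with $\varphi$ the
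identity, gives $1=ps+v$ for some $s\in S$ and $v\in V$.

Substituting $2$ into the law $x^i=x^j$ gives positive integers $h,d$ with $h+d=h$
in $S$. Consider the ideal $I=\{x\in S:(1+d)x=x\}$. It contains every integer
$n\ge h$. It also contains every $w\in V$, since we may cancel $hw$ from
$(h+d)w=hw$. Choosing $N$ with $p^N\ge h$, we find
\[ 1=(ps+v)^N\in p^NS+V\subseteq I. \]
So $S$ is recurrent, a contradiction. \qed
\end{proof}

\begin{theorem}
\label{theorem:obstruction}
Let $S$ be bounded and not recurrent.
\begin{enumerate}
\item No reverse differential combinator makes $\PolyCircEq_S$ differentially
complete.
\item If $S$ is finite, the same holds for every circuit category with finitely
many gates. More precisely, completeness at order $k$ requires that the number of
primes up to $k$ be at most $\sum_gr_g|S|^{r_g+2}$, where $g$ ranges over the
generators and $r_g$ is the arity of $g$.
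\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma:critical} it suffices to bound the number of critical
integers. For (2), a generator of arity $r$ has at most $r|S|^{r+1}$
sequences~\eqref{equation:sequence}, and each takes a new value at most $|S|$
times.

For (1), the semiring may be infinite. Choose terms for $\D[+]$, $\D[\,\cdot\,]$
and $\D[\cmp]$, and let $K\subseteq S$ be a finite set containing $0$, $1$ and
their constants. By the chain rule, the morphisms having a term with constants in
$K$ are closed under $\D$. So we may fix such a term for each $g^{(n)}$, where $g$
is one of the three binary generators.

Given $b\in S^2$ and $s\in S$, let $S'$ be the subsemiring generated by $K$,
$b_1$, $b_2$ and $s$. By the laws $x^i=x^j$ and $2^i=2^j$, each element of $S'$ is
a polynomial in these generators with exponents below $j$ and natural
coefficients below $2^j$. Thus $|S'|$ is bounded independently of $b$ and $s$, and
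the semirings $S'$ with their marked generators fall into finitely many
isomorphism classes.

Each $\sigma_n$ is obtained by evaluating a fixed term in $S'$, and isomorphisms
preserve the equality test. Hence the positions at which $\sigma$ takes a new
value depend only on the generator, the chosen argument and the isomorphism
class. There are at most $|S'|$ such positions in each case, so finitely many in
all. \qed
\end{proof}

This completes the proof of Theorem~\ref{theorem:main}.

\begin{remark}
\label{remark:fixed-order}
For finite $S$, any \emph{fixed} order $k\ge1$ can be reached with finitely many
gates. Take the cartesian subcategory of $\Jet_S$ generated by the polynomials,
the jets $a\mapsto[a=s]$, and the jets $a\mapsto X^{[n]}$ for $n\le k$. It is
closed under partial derivatives, and the formula in the proof of
Lemma~\ref{lemma:gluing} makes it complete at order $k$.
\end{remark}

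\section{An Algebraic Presentation of Jets}
\label{section:presentation}
Let $S$ now be finite. If $S$ is recurrent we keep the rule~\eqref{equation:rule}.
If not, we set $P=\emptyset$; the same formula then gives the rule $(1,0)$, and
Lemma~\ref{lemma:germs} still holds. In both cases we seek equations describing
when $\J f=\J g$.

\begin{remark}
We have $\J f=\J g$ exactly when the iterates $\R^n[f]$ and $\R^n[g]$ compute the
same function for every $n\ge0$. In one direction this is because $\J$ commutes
with $\R$. In the other, each $\partial^\alpha f$ is obtained from
$\R^{|\alpha|}[f]$ by substituting unit vectors and selecting an output.
\end{remark}

The equations are stated using the derived operations
\[
E_a(x):=\prod_ie_{a_i}(x_i),\qquad
\eps(x):=\sum_{s\in S}e_s(x)\,\ell_s(x),\qquad
\theta_p(x):=\tau_p(\eps(x)),
\]
for tuples $a$ and for $p\in P$. At every point, $\eps$ has germ $X$ and $\theta_p$
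has germ $\iota_pX^{[p]}$. Thus $e_s$ reads a value and blocks the gradient, while
$\eps$ erases the value and passes the gradient.

\begin{definition}
The set $\mathcal{E}_S$ consists of the following equations, where $s,t\in S$,
$p\in P$, and $g:r\to1$ ranges over the generators of $\PolyCircEq_S$. First come
the \emph{case distinction} equations
\begin{gather}
\sum_se_s(x)=1,\qquad e_s(x)\,e_t(x)=0\quad(s\ne t),\tag{E1}\\
e_s(g(x_1,\dots,x_r))=\sum_{a:\ \F g(a)=s}E_a(x),\tag{E2}\\
x=\sum_ss\,e_s(x)+\eps(x),\tag{E3}\\
\cmp(x,y)=\sum_se_s(x)e_s(y)+\sum_{s\notin P}e_s(x)\eps(x)
+\sum_{p\in P}e_p(x)\theta_p(x);\tag{E4}
\end{gather}
then the \emph{divided power} equations
\begin{gather}
\eps(x+y)=\eps(x)+\eps(y),\qquad\eps(x\,\eps(y))=x\,\eps(y),\qquad
\eps(s\,e_1(x))=0,\tag{E5}\\
\eps(\theta_p(x))=\theta_p(x)=\iota_p\theta_p(x),\qquad
p!\,\theta_p(x)=\iota_p\,\eps(x)^p,\tag{E6}\\
\theta_p(x\,\eps(y))=x^p\,\theta_p(y),\tag{E7}\\
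\theta_p(x+y)=\theta_p(x)+\theta_p(y)
+\sum_{0<j<p}\frac{\iota_p}{j!\,(p-j)!}\,\eps(x)^j\eps(y)^{p-j};\tag{E8}
\end{gather}
and finally, with $M=|S|$ and $\beta\in\{0,\dots,M\}^M$, the \emph{torsion}
equations
\begin{equation}
s\prod_i\eps(x_i)^{\beta_i}=t\prod_i\eps(x_i)^{\beta_i}
\qquad\text{whenever }\beta!\,s=\beta!\,t.\tag{E9}
\end{equation}
\end{definition}

Equations (E6)--(E8) adapt the identities for the $p$th divided power
in~\cite{soublin,stacks}.

\begin{theorem}
\label{theorem:presentation}
Let $S$ be finite. Two circuits satisfy $\J f=\J g$ if and only if they are equal
modulo the finite set $\mathcal{E}_S$. The quotient of $\PolyCircEq_S$ by
$\mathcal{E}_S$ is an RDC. It is isomorphic to $\Jet_S$ if $S$ is recurrent, and
otherwise to the subcategory of jets in which every coefficient of $X^{[\alpha]}$
lies in $\alpha!\,S$.
\end{theorem}

\begin{proof}
For soundness, note that $e_s$, $\eps$ and $\theta_p$ act on a germ $u$ with
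constant term $c$ by returning $[c=s]$, $u^+$ and $\iota_p(u^+)^{[p]}$
respectively. This gives (E1)--(E3) and (E5), while (E4) is
Lemma~\ref{lemma:germs}. The rest follow from the series identities
$X^\beta=\beta!\,X^{[\beta]}$, $(uY)^{[p]}=u^pY^{[p]}$ and
$(X+Y)^{[p]}=\sum_jX^{[j]}Y^{[p-j]}$. Completeness is proved by normal forms in
Appendix~\ref{section:appendix}.

The quotient is therefore isomorphic to the image of $\J$, which is closed under
$\R$. For recurrent $S$ the image is given by
Proposition~\ref{proposition:recurrent}. Otherwise, it contains the stated jets by
Lemma~\ref{lemma:gluing} with $k=\infty$ and $g_n=x^n$. It contains no others,
because $\J_a\cmp(u,v)$ is a constant plus $(\J_au)^+$, so the necessity argument
of Theorem~\ref{theorem:straight} applies. \qed
\end{proof}

\begin{corollary}
For finite $S$, the following are equivalent:
\begin{enumerate}
\item $S$ is recurrent;
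\item $\Jet_S$ is finitely presented as a cartesian category;
\item $\Jet_S$ is finitely generated as a cartesian category;
\item some circuit category over $S$ with finitely many gates is a differentially
complete RDC.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{theorem:presentation} gives (1)$\Rightarrow$(2), and
(2)$\Rightarrow$(3) is immediate. Under (3), $\Jet_S$ itself witnesses (4), with
$\F$ taking constant terms. Theorem~\ref{theorem:obstruction} gives
(4)$\Rightarrow$(1). \qed
\end{proof}

\section{Choosing an Arithmetic: Case Studies}
\label{section:cases}
We now return to the semirings which~\cite{wz} considers for machine learning.

\paragraph{Exact Arithmetic}
Over $\mathbb{R}$ all factorials are invertible, so the straight-through rule is
differentially complete, as Hermite interpolation predicts. Over $\N$, $\Z$ or the
Burnside semiring of a finite group, $2$ is not invertible and that rule stops at
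order $1$. In these semirings the powers of $2$ are distinct, so the rule of
Proposition~\ref{proposition:unbounded} reaches every order.

\paragraph{Modular Arithmetic}
Over $\Z_n$, the straight-through rule is complete at order $k$ exactly when $k$
is below the least prime factor of $n$. For machine integers, with $n$ a power of
$2$, it therefore fails for second derivatives. Since $\Z_n$ is recurrent, the
rule~\eqref{equation:rule} realises every jet. Over $\Z_2$ it reads
\[
\R[\cmp]\big((x,y),z\big)=\big(z\cdot(\bar e_0(x)+e_0(x)\,\cmp(x+1,0)),\ 0\big).
\]
Polynomials already express all functions over $\Z_2$, so here the comparator
contributes only through its derivative.

\paragraph{Saturating Arithmetic}
The semiring $\Sat_n$ is $\{0,\dots,n-1\}$ with sums and products truncated at
$n-1$. It is proposed in~\cite{wz} to stop sums of gradients from wrapping around.
The boolean semiring $\Sat_2$ has $k!=1$ for all $k$, so the straight-through rule
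is differentially complete there. For $n\ge3$, however, $\Sat_n$ is not recurrent.
Values and gradients can still be prescribed, by Theorem~\ref{theorem:straight},
and so can derivatives up to a fixed order, with the gates of
Remark~\ref{remark:fixed-order}. By Theorem~\ref{theorem:obstruction}, no finite
set of gates serves all orders.

\section{Conclusions and Future Work}
We have extended functional completeness of polynomial circuits to derivatives of
all orders, over exactly those commutative semirings where this is possible. Over
finite semirings, the same condition decides whether the category of jets has a
finite presentation.

Our gradient rules were designed for expressiveness, and whether they help
training is an empirical question which we have not examined. On the theoretical
side, it remains to find the highest order that the comparator alone can reach
over $\Sat_n$, for which Theorem~\ref{theorem:obstruction} gives an upper bound.
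Finally, our results for infinite semirings concern finite sets of inputs, so the
question of uniform approximation in the continuous case is not addressed here.

\begin{thebibliography}{99}

\bibitem{dual}
Al-Ezeh, H., Al-Maktry, A.A., Frisch, S.: Polynomial functions on rings of dual
numbers over residue class rings of the integers. arXiv:1910.00238 (2019)

\bibitem{bengio}
Bengio, Y., L\'eonard, N., Courville, A.: Estimating or propagating gradients
through stochastic neurons for conditional computation. arXiv:1308.3432 (2013)

\bibitem{rdc}
Cockett, R., Cruttwell, G., Gallagher, J., Lemay, J.S.P., MacAdam, B., Plotkin,
G., Pronk, D.: Reverse derivative categories. In: CSL 2020. arXiv:1910.07065

\bibitem{faa}
Cockett, J.R.B., Seely, R.A.G.: The Fa\`a di Bruno construction. Theory and
Applications of Categories \textbf{25}, 394--425 (2011)

\bibitem{cfgbl}
Cruttwell, G.S.H., Gavranovi\'c, B., Ghani, N., Wilson, P., Zanasi, F.:
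Categorical foundations of gradient-based learning. arXiv:2103.01931 (2021)

\bibitem{gl}
Garner, R., Lemay, J.S.P.: Cartesian differential categories as skew enriched
categories. Applied Categorical Structures \textbf{29} (2021). arXiv:2002.02554

\bibitem{il}
Ikonicoff, S., Lemay, J.S.P.: Cartesian differential comonads and new models of
Cartesian differential categories. arXiv:2108.04304 (2021)

\bibitem{keigher}
Keigher, W.F.: On the ring of Hurwitz series. Communications in Algebra
\textbf{25}, 1845--1859 (1997)

\bibitem{lafont}
Lafont, Y.: Towards an algebraic theory of Boolean circuits. Journal of Pure and
Applied Algebra \textbf{184}, 257--310 (2003)

\bibitem{plotkin}
Plotkin, G.D.: A complete equational axiomatisation of partial differentiation.
Electronic Notes in Theoretical Computer Science \textbf{352}, 211--232 (2020)

\bibitem{soublin}
Soublin, J.P.: Puissances divis\'ees en caract\'eristique non nulle. Journal of
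Algebra \textbf{110}, 523--529 (1987)

\bibitem{stacks}
The Stacks Project Authors: The Stacks Project, chapter `Divided Power Algebra'.
\url{https://stacks.math.columbia.edu}

\bibitem{wz}
Wilson, P., Zanasi, F.: Categories of differentiable polynomial circuits for
machine learning. arXiv:2203.06430 (2022)

\bibitem{wz-journal}
Wilson, P., Zanasi, F.: An axiomatic approach to differentiation of polynomial
circuits. Journal of Logical and Algebraic Methods in Programming \textbf{135}
(2023)

\end{thebibliography}

\appendix
\section{Completeness of the Equations}
\label{section:appendix}
It remains to show, for Theorem~\ref{theorem:presentation}, that circuits with the
same jet are equal modulo $\mathcal{E}_S$. It suffices to treat circuits $m\to1$,
and all equalities between circuits below are modulo $\mathcal{E}_S$. The argument
has four steps:
\begin{enumerate}
\item indicators of circuits reduce to indicators of inputs;
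\item every circuit is a sum of monomials;
\item when $P=\emptyset$, the torsion equations identify sums with the same jet;
\item when $P\ne\emptyset$, there is a unique normal form at each $p\in P$.
\end{enumerate}
By (E1), the circuits $E_a$ for $a\in S^m$ have sum $1$ and pairwise products $0$.
In particular they are idempotent.

\begin{lemma}
\label{lemma:cases}
For every circuit $u:m\to1$ we have $e_s(u)=\sum_{a:\,\F u(a)=s}E_a$. Moreover
$\eps(cE_a)=\theta_p(cE_a)=0$ for all $c\in S$.
\end{lemma}

\begin{proof}
For a variable the first claim follows from (E1). For $u=g(u_1,\dots,u_r)$,
equation (E2) gives $e_s(u)=\sum_{b:\,\F g(b)=s}\prod_je_{b_j}(u_j)$. By induction
and orthogonality, the product indexed by $b$ is the sum of those $E_a$ with
$\F u_j(a)=b_j$ for all $j$. This proves the first claim.

In particular $e_1(E_a)=E_a$, so $\eps(cE_a)=0$ by (E5). Taking $x=1$ and $x=0$ in
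(E7) gives $\theta_p(y)=\theta_p(\eps(y))$ and $\theta_p(0)=0$, whence
$\theta_p(cE_a)=0$. \qed
\end{proof}

An \emph{atom} is a circuit $\theta_{p_1}(\cdots\theta_{p_j}(\eps(x_i))\cdots)$
with $j\ge0$. Every atom $w$ satisfies $\eps(w)=w$, by (E5) and (E6). Hence, by
(E5) and (E7), for every circuit $v$ we have
\begin{equation}
\label{equation:atom}
\eps(vw)=vw,\qquad\theta_p(vw)=v^p\,\theta_p(w).
\end{equation}
A \emph{monomial} is a product $cE_aw_1\cdots w_l$, where $c\in S$, $l\ge0$ and the
$w_j$ are atoms.

\begin{lemma}
\label{lemma:monomials}
Every circuit $m\to1$ equals a finite sum of monomials.
\end{lemma}

\begin{proof}
The finite sums of monomials form a subsemiring $\mathcal{M}$, which contains the
constants and, by (E3), the variables. It is closed under $e_s$ by
Lemma~\ref{lemma:cases}. Both $\eps$ and $\theta_p$ send monomials to monomials, by
Lemma~\ref{lemma:cases} when $l=0$ and by~\eqref{equation:atom} when $l\ge1$. So
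$\mathcal{M}$ is closed under $\eps$ by (E5), and then under $\theta_p$ by (E8) and
induction on the number of summands. Finally it is closed under $\cmp$ by (E4).
\qed
\end{proof}

\begin{lemma}
\label{lemma:empty}
If $P=\emptyset$ and $\J f=\J f'$, then $f=f'$.
\end{lemma}

\begin{proof}
Write $\eps^\alpha=\prod_i\eps(x_i)^{\alpha_i}$. By Lemma~\ref{lemma:monomials},
$f=\sum c_{a,\alpha}E_a\eps^\alpha$ and $f'=\sum c'_{a,\alpha}E_a\eps^\alpha$.
Comparing germs at $a$ gives $\alpha!\,c_{a,\alpha}=\alpha!\,c'_{a,\alpha}$.

We claim there is $\beta\le\alpha$ with $\beta!=\alpha!$ in $S$, having at most
$M=|S|$ nonzero entries, each at most $M$. Two of the integers $0,\dots,M$ agree in
$S$, say $h$ and $h+e$ with $e\ge1$. For $n\ge M$, both $n!$ and $M!$ are multiples
of $e$ which are at least $h$, so they agree in $S$. We may thus cap the entries of
$\alpha$ at $M$. Next, in a product of more than $M$ elements of $S$, two prefixes
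have the same value, and the factors between them can be deleted. Repeatedly
setting the corresponding entries to zero proves the claim.

Now (E9) gives $c_{a,\alpha}\eps^\beta=c'_{a,\alpha}\eps^\beta$. Multiply by
$E_a\eps^{\alpha-\beta}$ and sum over $a$ and $\alpha$. \qed
\end{proof}

\begin{lemma}
\label{lemma:local}
If $p\in P$ and $\J f=\J f'$, then $\iota_pf=\iota_pf'$.
\end{lemma}

\begin{proof}
Put $z_{i,j}=\theta_p^j(\eps(x_i))$. A \emph{$p$-product} is a circuit
$c\,z_1\cdots z_l$ with $c\in\iota_pS$ and each factor among the $z_{i,j}$. We
first show, by induction on the atom $w$, that $\iota_pw$ is a $p$-product with
$l\ge1$. This is clear for $w=\eps(x_i)$. Let $w=\theta_q(w')$, where
$\iota_pw'=c\,z_1\cdots z_l$. If $q=p$, two uses of~\eqref{equation:atom} give
\[
\iota_pw=\theta_p(\iota_pw')=(c\,z_1\cdots z_{l-1})^p\,\theta_p(z_l).
\]
If $q\ne p$, then (E6) and~\eqref{equation:idempotents} give
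\[
\iota_pw=\iota_p\iota_q\,\theta_q(w')=\iota_p\iota_q\,q!\,\theta_q(w')
=\iota_q\,(\iota_pw')^q.
\]
Both right-hand sides are $p$-products with at least one factor.

By Lemma~\ref{lemma:monomials}, $\iota_pf$ is therefore a sum of $p$-products, each
multiplied by some $E_a$. Equation (E6) lets us replace $z_{i,j}^p$ in a
$p$-product by $p!\,z_{i,j+1}$. This lowers the number of factors, so eventually
all exponents are below $p$. Reading them as the base-$p$ digits $\alpha_{i,j}$ of
integers $\alpha_i$, we obtain
\[
\iota_pf=\sum_{a,\alpha}c_{a,\alpha}\,E_a\prod_{i,j}z_{i,j}^{\alpha_{i,j}},
\qquad c_{a,\alpha}\in\iota_pS.
\]
By soundness and Lemma~\ref{lemma:digits}, the coefficient of $X^{[\alpha]}$ in
$\iota_p\J_af$ is $Nc_{a,\alpha}$, where $N=\prod_iN_{p,\alpha_i}$ is prime to $p$.
Multiplying by $\iota_p/N$ recovers $c_{a,\alpha}$. So the displayed normal form
depends only on $\J f$. \qed
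\end{proof}

\begin{proof}[Completeness in Theorem~\ref{theorem:presentation}]
Suppose $\J f=\J f'$. If $P=\emptyset$, apply Lemma~\ref{lemma:empty}. Otherwise,
\eqref{equation:idempotents} and Lemma~\ref{lemma:local} give
$f=\sum_p\iota_pf=\sum_p\iota_pf'=f'$. \qed
\end{proof}

\end{document}
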